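# How near is near? The sharp heads-up threshold for uniform loss

Claude

*Autonomous unpublished manuscript*

We study online decision-making with exchangeable actions when the horizon $T$ is announced only $h$ periods before it ends. Banerjee and Freund (2025) proved that the loss against the hindsight optimum is bounded if $h>T^{1/2+\epsilon}$, and gave an instance on which $h=\sqrt T$ is not enough. We find the threshold for every instance, including its leading constant. It is $\sigma\sqrt{T\log T}$, where $\sigma$ is an explicit quantity derived from the fluid linear program. One parameter-free algorithm, which does not know the arrival distribution, has bounded loss at this threshold. With a fraction $\alpha<1$ of this heads-up, the optimal loss is $T^{(1-\alpha^2)/2}$ up to logarithmic factors, even if the distribution is known. We also give a loss bound that holds uniformly over distributions, and show that such a bound can require a strictly larger leading constant.

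## 1 INTRODUCTION

This paper concerns the online problems of Banerjee and Freund (2025), which have three defining properties:

(i) *Random arrivals*: one of $k$ types arrives in each period, drawn i.i.d. from an unknown distribution.

(ii) *Exchangeable actions*: each arrival receives an irrevocable action, and the cost is a function of how often each action was used.

(iii) *A late heads-up*: the controller learns the horizon $T$ only when $h$ periods remain.

Online packing, bin packing and payment routing all fit this description. An algorithm has *uniform loss* if its expected cost exceeds the hindsight optimum by an amount bounded independently of $T$. The main theorem of Banerjee and Freund (their Theorem 2.2) gives uniform loss when $h>T^{1/2+\epsilon}$ for a known $\epsilon>0$. Their Proposition 2 gives an instance with loss $\Omega(\sqrt T)$ when $h=\sqrt T$. These results do not say where the transition lies, or how it depends on the instance. Our contributions are as follows.

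**A sharp threshold.** We attach a number $\sigma\ge0$ to every instance. If $\sigma=0$, no heads-up is needed. If $\sigma>0$, our algorithm has loss
$$O\Big(1+\frac{\sqrt T\,e^{-m^2/2}}{1+m^2}\Big),\qquad m=\frac{h}{\sigma\sqrt T},$$
for all $T$ and $h$ (Theorem 2.3). On every such instance, the second term is optimal up to a polynomial factor in $1+m$ (Theorem 2.4). Thus $h=\sigma\sqrt{T\log T}$ gives uniform loss, and no smaller constant does.

*Example 1.1.* Bins have size 10, and items of sizes $1,3,4,5,8$ arrive with probabilities $\frac14,\frac14,\frac18,\frac14,\frac18$. This is the opening example of Banerjee and Freund. In their formulation it has $\sigma=2\sqrt3$.

**The second-order term.** Our bound gives uniform loss slightly below $\sigma\sqrt{T\log T}$, and this correction cannot be improved in general.

*Example 1.2.* A campaign may target half of its customers, who have value 1 or 2 with equal probability. Uniform loss is attainable if and only if $h^2\ge T(\log T-2\log\log T-O(1))$ (Proposition 2).

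**Distribution-free constants.** The constant in the bound above depends on the arrival distribution. So does the constant produced by the proof of Banerjee and Freund, since the $T_0$ in their Lemma 3.4 depends on the smallest positive entry of the fluid solution. With a larger multiple of $\sqrt{T\log T}$, we obtain an explicit loss bound that involves the distribution only through its smallest probability (Theorem 2.6). A larger multiple is necessary for this in general (Proposition 3).

We leave two questions open: the coefficient of $\log\log T$ for an arbitrary instance, which we place between $2$ and $3k-2$, and the best leading constant for distribution-free bounds.

### 1.1 Related Work

The closest work is Banerjee and Freund (2025). We take from it the model, the split of the analysis at the heads-up, and the use of two indistinguishable horizons in lower bounds. Like them and Bumpensanti and Wang (2020), we discard actions of small fluid weight. Our new ingredients are the quantity $\sigma$, a rule that tracks a carefully chosen hindsight solution instead of sampling from fluid solutions, and a lower bound that applies to every instance.

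**Known horizons.** Uniform loss was established by Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021). Li et al. (2024) and Li and Zhang (2026) obtain it for unknown distributions with few or no LP solves. After the heads-up we use the Bayes selector and compensated coupling of Vera and Banerjee with an empirical forecast. We claim no novelty for that step.

**Unknown horizons.** In dynamic matching, a general position condition gives bounded regret at all times (Kerimov et al. 2024, Gupta 2024, Wei et al. 2023). Our case $\sigma=0$ is the analogue of those results, and our main subject is the degenerate case $\sigma>0$. Balseiro et al. (2022) study competitive ratios when the horizon is uncertain and the total budget is fixed.

**End-of-horizon corrections.** For balls into bins with a known horizon, Freund et al. (2023) show that balancing only in the last $\Theta(\sqrt{T\log T})$ periods leaves a bounded gap, while a fixed window of $O(\sqrt T)$ periods does not. The scale $\sqrt{T\log T}$ and the principle of postponing corrections both appear there, without a sharp constant.

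## 2 PRELIMINARIES

We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm. Logarithms are natural. Unless stated otherwise, constants may depend on the objective and the distribution, but never on $T$ or $h$.

**Periods, Arrivals, and Types.** The types $\theta_1,\theta_2,\dots$ are i.i.d. with law $p$ on $k\ge2$ types, and $p_\theta\ge\beta>0$ for every $\theta$. Let $N(t)$ be the vector of type counts after $t$ periods and let $q(t)=N(t)/t$. We abbreviate $N=N(T)$ and $Q=q(T)$.

**Lemma 2.1** (Hoeffding 1963). *Let $\bar q$ be the vector of type frequencies in a fixed set of $n$ of the $T$ periods. Both $\mathbb P[|\bar q-p|>r]$ and $\mathbb P[|\bar q-Q|>r]$ are at most $2ke^{-2nr^2}$.*

The second bound is Hoeffding's inequality for sampling without replacement, applied conditionally on $N$.

**Actions.** Each type $\theta$ has at most $\ell$ actions $a=(\theta,j)$. The vector $x(t)$ counts the actions played in the first $t$ periods. We write $(Sx)_\theta=\sum_jx_{\theta j}$, so that $Sx(t)=N(t)$.

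**Objective Function.** The cost is $f(x(T))$, where $f(x)=\max_i c_i\cdot x$ is a known maximum of finitely many linear functions. By LP duality, the objectives in Theorem 2.2 of Banerjee and Freund have this form. Let $\lambda$ be a Lipschitz constant of $f$ in the $\ell_1$ norm. For real vectors $y\ge0$ and $\nu\ge Sy$, define
$$V(\nu,y)=\min\{f(x):Sx=\nu,\ x\ge y\},$$
and let $\mathcal X(\nu,y)$ be the set of minimizers. We omit $y$ when it is zero. Note that $\mathcal X(s\nu)=s\mathcal X(\nu)$ for $s>0$. Minimizers need not be unique, and $X^{\rm lex}(\nu)$ denotes the lexicographically least point of $\mathcal X(\nu)$.

We use the following standard facts (cf. Mangasarian and Shiau 1987). Proofs not given in the main text are in Appendix A.

**Proposition 1.** *There are constants $\delta\ge1$ and $\kappa$, depending only on the action sets and $f$, such that:*

*(i) $V(\nu,y)\le f(X)+2\lambda|(y-X)^+|_1$ for every $X\ge0$ with $SX=\nu$;*

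*(ii) $\mathcal X(\nu,y)$, in Hausdorff distance, and $X^{\rm lex}(\nu)$ are $\delta$-Lipschitz in $\nu$;*

*(iii) every $x\ge0$ lies within distance $\kappa\,(f(x)-V(Sx))$ of $\mathcal X(Sx)$.*

**Time horizon.** The integers $T\ge1$ and $0\le h\le T$ are fixed independently of the arrivals. The controller learns $T$ after its decision in period $\hat T=T-h$. A *schedule* is a function $h(T)$ with $h(T)\le T/2$ for large $T$.

**Performance Benchmark.** The loss of an algorithm is
$$\mathcal L(T,h)=\mathbb E[f(x(T))-V(N)].$$
It has *uniform loss* under a schedule if $\sup_T\mathcal L(T,h(T))<\infty$.

**Catch-up time.** Call an action *regular* if some solution in $\mathcal X(p)$ uses it, and *corrective* otherwise. Let $\mathcal B$ be the set of regular actions, and let $u_\theta(x)$ be the mass that $x$ puts on corrective actions of type $\theta$. Define
$$G(\nu)=\min_{x\in\mathcal X(\nu)}\ \max_\theta\frac{u_\theta(x)}{p_\theta}.$$
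At the mean arrival rates, $G(N)$ is the number of periods needed to play all the corrective actions that a hindsight optimum requires. On $H=\{z:\sum_\theta z_\theta=0\}$ we use the inner product $\langle z,z'\rangle=\sum_\theta z_\theta z'_\theta/p_\theta$ and its norm $\|\cdot\|$. Our constant is
$$\sigma=\limsup_{z\to0,\ z\in H}\frac{G(p+z)}{\|z\|}.$$

**Lemma 2.2.** *The function $G$ is Lipschitz and positively homogeneous, and $\sigma<\infty$. There exist $r_0>0$, a unit vector $e^*\in H$, and a finite set $\mathcal E\subset H$ of unit vectors such that*
$$G(p+se^*)=\sigma s\quad(0\le s\le r_0),\qquad G(p+z)\le\sigma\max_{e\in\mathcal E}\langle e,z\rangle\quad(z\in H,\ \|z\|\le r_0).$$

When $\sigma>0$ we write $m=h/(\sigma\sqrt T)$ and $\psi(m)=e^{-m^2/2}/(1+m^2)$.

**Theorem 2.3.** *Algorithm 1 with Rule 1 takes only $f$ as input. For every $p$ there is a constant $C$ such that, for all $T$ and $h$,*
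$$\mathcal L(T,h)\le C\ \text{ if }\sigma=0,\qquad \mathcal L(T,h)\le C\big(1+\sqrt T\,\psi(m)\big)\ \text{ if }\sigma>0.$$

**Theorem 2.4.** *If $\sigma>0$, there are constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $h\le\sigma\sqrt{T\log T}$, $T'=\lceil2(1+m)^2\rceil T$ and $h'\le T'/2$. Every randomized algorithm, even one that knows $p$ and the two pairs $(T,h)$ and $(T',h')$, satisfies*
$$\mathcal L(T,h)+\mathcal L(T',h')\ge\frac{c\sqrt T\,e^{-m^2/2}}{(1+m)^{3k-2}}.$$

**Corollary 2.5.** *Let $\sigma>0$ and fix a schedule.*

*(i) Uniform loss is attainable if $h(T)^2\ge\sigma^2T(\log T-2\log\log T-O(1))$.*

*(ii) It is attainable only if $h(T)^2\ge\sigma^2T(\log T-(3k-2)\log\log T-O(1))$.*

*(iii) If $h(T)=\lfloor\alpha\sigma\sqrt{T\log T}\rfloor$ for large $T$, with $0\le\alpha<1$, the optimal value of $\max_{T\le n}\mathcal L(T,h(T))$ is $n^{(1-\alpha^2)/2}$ up to powers of $\log n$.*

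**Theorem 2.6.** *Let $K=\ell\delta/\beta$. If $h\ge2K\sqrt{T\log T}$, Algorithm 1 with Rule 2 satisfies*
$$\mathcal L(T,h)\le800\,\lambda K^2\big(k+\log(10K)\big).$$

Theorem 2.6 implies the theorem of Banerjee and Freund, without knowledge of $\epsilon$. Indeed, $k\le1/\beta$, the inequality $T^{1/2+\epsilon}\ge2K\sqrt{T\log T}$ fails only for $T$ bounded in terms of $K$ and $\epsilon$, and the loss never exceeds $2\lambda T$.

### Examples of the threshold

By Cauchy–Schwarz, the maximum of $\sum_\theta\xi_\theta z_\theta$ over unit vectors $z\in H$ is the standard deviation of $\xi_\theta$ under $p$. This often makes $\sigma$ easy to compute.

**Nondegenerate instances.** Suppose $V$ is linear near $p$. For small $z$, the average of optimal solutions for $p+z$ and $p-z$ is optimal for $p$. Neither can then use a corrective action, so $\sigma=0$.

**Marketing campaign.** In Example 1.2, charge 3 per acceptance beyond $T/2$. The unique optimum accepts $\min\{N_2,T/2\}$ customers of value 2 and $(T/2-N_2)^+$ of value 1. The corrective actions are to reject a 2 and to accept a 1. Hence $G(N)=|N_2-N_1|$ and $\sigma=1$.

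**Bin packing.** An action assigns an item to a maximal bin configuration, and $f$ counts bins fractionally. In Example 1.1 the unique optimum at $p$ uses $\{8,1,1\}$, $\{4,3,3\}$ and $\{5,5\}$. Let $b_1=N_1-2N_8$ and $b_2=N_3-2N_4$.

Use these three configurations as far as possible. Pack surplus 3s three to a bin and surplus 4s two to a bin. Put surplus 1s in the resulting gaps, and then ten to a bin. The cost equals $v\cdot N$ for one of the dual feasible price vectors
$$v=\tfrac1{10}(1,3,4,5,8),\qquad (0,\tfrac13,\tfrac13,\tfrac12,1),\qquad (0,\tfrac14,\tfrac12,\tfrac12,1),$$
so this packing is optimal. All three vectors price sizes 3, 4 and 8 positively, so no optimal packing leaves a slot of these sizes empty. Every optimum therefore has $u_1\ge b_1$, $u_3\ge b_2$ and $u_4\ge-b_2/2$, and $G(N)=4\max\{b_1,|b_2|\}$. Both linear forms have per-period variance $3/4$, which gives $\sigma=2\sqrt3$.

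Our upper bounds transfer to integral bin packing at an additive cost equal to the number of configurations. Our lower bounds concern the exchangeable formulation, in which an item's configuration is fixed on arrival.

## 3 ALGORITHMIC FRAMEWORK

Before the heads-up, the algorithm keeps its action counts proportional to a weight vector, using Jefferson's apportionment method (see Balinski and Young 1982). Afterwards it re-solves in each period.

> **ALGORITHM 1**
>
> **for** $t=1,\dots,\hat T$ **do**
> - Observe $\theta_t$ and compute weights $w\ge0$ by Rule 1 or Rule 2 below.
> - Among the actions $a$ of type $\theta_t$ with $w_a>0$, play one that minimizes $(x_a(t-1)+1)/w_a$. If there is none, play any action.
>
> **for** $t=\hat T+1,\dots,T$ **do**
> - Observe $\theta_t$ and compute some $X\in\mathcal X(Tq(t),x(t-1))$.
> - Play an action $a$ of type $\theta_t$ that maximizes $X_a-x_a(t-1)$.

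We split the loss as $\mathcal L=\mathcal L^{\rm pre}+\mathcal L^{\rm post}$, where
$$\mathcal L^{\rm pre}=\mathbb E[V(N,x(\hat T))-V(N)],\qquad \mathcal L^{\rm post}=\mathbb E[V(N,x(T))-V(N,x(\hat T))].$$

### 3.1 Periods before $\hat T$

The least of several ratios is at most the sum of their numerators divided by the sum of their denominators. So if action $a$ of type $\theta$ is played in period $t\le\hat T$ and $(Sw)_\theta>0$, then
$$x_a(t)\le w_a\,\frac{tq_\theta(t)+\ell}{(Sw)_\theta}.\tag{1}$$

**Postponing corrections.** Our first rule estimates the regular actions and plays only those. It follows the optimal solution whose remaining corrections would take the least time.

*Rule 1.* Let $q=q(t)$ and $\mathcal B_t=\{a:\max_{x\in\mathcal X(q)}x_a\ge t^{-1/4}\}$. If some type has no action in $\mathcal B_t$, set $w=0$. Otherwise choose $x\in\mathcal X(q)$ by three successive criteria:

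1. minimize $\max_\theta q_\theta^{-1}\sum_{j:(\theta,j)\notin\mathcal B_t}x_{\theta j}$;
2. maximize $\min_{a\in\mathcal B_t}x_a$;
3. take the lexicographically least solution.

Set $w_a=x_a$ for $a\in\mathcal B_t$, and $w_a=0$ otherwise.

This takes $O(k\ell)$ linear programs. For a positive probability vector $q$, let $X(q)$ be the solution selected when $\mathcal B$ is used in place of $\mathcal B_t$, and let $\gamma(q)$ be the value of the first criterion.

**Lemma 3.1.** *There are constants $c_0,L>0$ and a neighborhood $\mathcal N$ of $p$ in the simplex on which $\gamma\le1/2$ and, for each $a\in\mathcal B$, the function $Y_a=X_a/(1-\gamma)$ is $L$-Lipschitz with values in $[c_0,2]$. Call period $t$ good if $q(t)\in\mathcal N$ and $\mathcal B_t=\mathcal B$. The number $J$ of periods that are not good satisfies $\mathbb E[J]=O(1)$.*

The next lemma is the main step. On each sample path, it compares the catch-up time directly with the time that remains. No constant factor separates the two, which is why the threshold comes out sharp.

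**Lemma 3.2.** *Let $L'=L/c_0$, $D_s=|N-N(T-s)-sQ|$ and*
$$\Delta=\max_{h\le s\le T}\big(T\gamma(Q)+L'D_s-s\big)^+.$$
*Under Rule 1, if $Q\in\mathcal N$, then $|(x(\hat T)-TX(Q))^+|_1\le J+k\ell(\ell+2\Delta)$.*

*Proof.* Fix an action $a$ of type $\theta$, and let $t=T-s\le\hat T$ be the last good period in which it is played. Charge its later plays to $J$, or all its plays if there is no such period. If there is one, then $a\in\mathcal B$, and in that period $(Sw)_\theta\ge(1-\gamma(q(t)))q_\theta(t)$ and $(Sw)_\theta\ge w_a$. Since $t|q(t)-Q|=D_s$, inequality (1) gives
$$x_a(t)\le\ell+tY_a(q(t))\le\ell+tY_a(Q)+LD_s.$$
Subtract $TX_a(Q)=T(1-\gamma(Q))Y_a(Q)$ and use $c_0\le Y_a(Q)\le2$ to get
$$x_a(t)-TX_a(Q)\le\ell+Y_a(Q)\big(T\gamma(Q)-s+L'D_s\big)\le\ell+2\Delta.$$
Summing over the actions proves the lemma. □

To take expectations we use a normal approximation. For a unit vector $e\in H$, let $W_e=\langle e,N-Tp\rangle$.

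**Lemma 3.3.** *Let $\sigma>0$. Uniformly over $T$, $h$ and real $\tilde h$ with $|\tilde h-h|\le T^{1/3}$,*
$$1+\mathbb E(\sigma W_e-\tilde h)^+=\Theta\big(1+\sqrt T\,\psi(m)\big).$$

**Lower confidence bounds.** Identifying $\mathcal B$ can take arbitrarily long when $p$ is nearly degenerate. Our second rule does not attempt it.

*Rule 2.* Set $w_a=(X^{\rm lex}_a(q(t))-\delta r_t)^+$, where $r_t=\sqrt{\log(t)/t}$.

**Lemma 3.4.** *Under Rule 2, if $h\ge2K\sqrt{T\log T}$, then $\mathcal L^{\rm pre}\le2\lambda(400K^2\log(10K)+7k)$.*

### 3.2 Final Periods after $\hat T$

Whatever was played before the heads-up, the remaining periods add a bounded loss.

**Lemma 3.5.** *For all $T$ and $h$, $\mathcal L^{\rm post}\le262\,\lambda kK^2$.*

*Proof of Theorem 2.6.* Add the bounds of Lemmas 3.4 and 3.5. □

*Proof of Theorem 2.3.* By Lemma 3.5 it suffices to bound $\mathcal L^{\rm pre}$. The realized loss is at most $2\lambda T$, so we may assume that $T$ is large. Let $E_0$ be the event that
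$$|Q-p|\le\sqrt{\log(T)/T}\qquad\text{and}\qquad D_s\le\sqrt{s\log T}\ \text{ for all }s\le T.$$
By Lemma 2.1 its complement has probability $O(1/T)$, and so contributes $O(1)$.

On $E_0$ we have $Q\in\mathcal N$ and $TX(Q)\in\mathcal X(N)$. Proposition 1(i) and Lemmas 3.1 and 3.2 give
$$\mathcal L^{\rm pre}=O\big(1+\mathbb E[\Delta\mathbb 1_{E_0}]\big).$$
Also on $E_0$, the definitions of $\gamma$ and $G$ and Lemma 2.2 give
$$T\gamma(Q)\le G(N)\max_\theta\frac{p_\theta}{Q_\theta},\qquad G(N)\le\sigma\max_{e\in\mathcal E}W_e=O(\sqrt{T\log T}).\tag{2}$$

Suppose $\sigma=0$. Then $\gamma(Q)=0$ on $E_0$. Since $D_s\le s$, Lemma 2.1 yields
$$\mathbb E[\Delta\mathbb 1_{E_0}]\le\sum_{s=1}^T L's\,\mathbb P[D_s>s/L']\le\sum_{s\ge1}2kL's\,e^{-2s/L'^2}=O(1).$$

Suppose $\sigma>0$. On $E_0$ we have $\max_\theta p_\theta/Q_\theta=1+O(\sqrt{\log(T)/T})$, so (2) gives
$$T\gamma(Q)\le\sigma\max_{e\in\mathcal E}W_e+O(\log T).$$
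The terms of $\Delta$ with $s>T^{3/5}$ vanish, because $T\gamma(Q)$ and $L'D_s$ are then both at most $s/2$. For $s\le T^{3/5}$ we have $L'D_s+O(\log T)\le T^{1/3}$. Hence
$$\Delta\mathbb 1_{E_0}\le\sum_{e\in\mathcal E}\big(\sigma W_e-h+T^{1/3}\big)^+,$$
and Lemma 3.3 completes the proof. □

## 4 IMPOSSIBILITY RESULTS

We prove in turn that the leading constant is optimal, that the second-order term cannot be improved in general, and that distribution-free bounds can need more notice. The first proof uses a local estimate for multinomial counts.

**Lemma 4.1.** *For every $A>0$ there are $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $z\in H$, $|z|\le n^{3/5}$, $k\le r\le\sqrt n$ and $r|z|\le An$, then*
$$\mathbb P\big[|N(n)-np-z|\le r\big]\ge c\,(r/\sqrt n)^{k-1}e^{-\|z\|^2/(2n)}.$$

**Short heads-up.** Suppose the arrivals so far call for slightly more than $h$ periods of corrections. An algorithm that has not begun correcting loses if the horizon ends soon. One that has begun loses if the horizon continues and the counts return to their means.

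*Proof of Theorem 2.4.* Run both scenarios with the same arrivals and random bits. Since $T'-h'\ge T\ge\hat T$, their first $\hat T=T-h$ decisions coincide. Let $U$ be the number of corrective actions among these decisions. Let $R,R'\ge0$ be the two realized losses, and let $\bar D=|N-N(\hat T)-hp|$.

We claim that there is a constant $C_1\ge1$, which we also take to be a Lipschitz constant of $G$, such that
$$G(N)\le h+C_1(U+R+\bar D),\tag{3}$$
$$U\le C_1\big(R'+|N(T')-T'p|\big).\tag{4}$$
For (3), note that $u_\theta(x(T))\le U+hp_\theta+\bar D$, and that some point of $\mathcal X(N)$ lies within $\kappa R$ of $x(T)$ by Proposition 1(iii). For (4), parts (ii) and (iii) of that proposition put the final counts of the long scenario within $\kappa R'+\delta|N(T')-T'p|$ of a point of $\mathcal X(T'p)$. That point uses no corrective action.

Set
$$\mu=1+m,\qquad\rho=\sqrt T/\mu,\qquad\eta=1/(8C_1^2),\qquad\zeta=(h+\rho)e^*/\sigma.$$
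For large $T$, Lemma 2.2 gives $G(Tp+\zeta)=h+\rho$. Consider the events
$$E=\{|N(\hat T)-\hat Tp-\zeta|\le\eta\rho\},\qquad F=\{\bar D\le\eta\rho\},\qquad F'=\{|N(T')-T'p|\le\eta\rho\}.$$
Split $E$ into $E_1=E\cap\{U\le\rho/(4C_1)\}$ and $E_2=E\setminus E_1$. Both are determined by the first $\hat T$ periods.

On $E\cap F$ we have $G(N)\ge h+\rho-2C_1\eta\rho$, so (3) gives $U+R\ge\rho/(2C_1)$. Thus $R\ge\eta\rho$ on $E_1\cap F$. On $E_2\cap F'$, inequality (4) gives $R'\ge\rho/(4C_1^2)-\eta\rho=\eta\rho$. Therefore
$$\mathbb E[R+R']\ge\eta\rho\,\big(\mathbb P[E_1\cap F]+\mathbb P[E_2\cap F']\big).\tag{5}$$
It remains to estimate three probabilities, using $\mu\le1+\sqrt{\log T}$.

- We have $|\zeta|=O(\mu\sqrt T)$, so $\rho|\zeta|=O(T)$. Since $h\rho=O(T)$ and $h^3=o(T^2)$, we also have $\|\zeta\|^2/(2\hat T)=m^2/2+O(1)$. Lemma 4.1 gives $\mathbb P[E]=\Omega(\mu^{-(k-1)}e^{-m^2/2})$.
- The event $F$ is independent of the first $\hat T$ periods. Since $h=o(\rho^2)$, Lemma 2.1 gives $\mathbb P[F]\ge1/2$.
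- Condition on any history in $E$. The long scenario has $n=T'-\hat T\in[\mu^2T,3\mu^2T]$ further arrivals. Apply Lemma 4.1 to them with $r=\eta\rho$ and $z=\hat Tp-N(\hat T)$, for which $|z|=O(\sqrt n)$. The conditional probability of $F'$ is $\Omega(\mu^{-2(k-1)})$.

So the right side of (5) is $\Omega(\rho\,\mu^{-3(k-1)}e^{-m^2/2})$, as required. □

*Proof of Corollary 2.5.* The condition in (i) makes $\sqrt T\psi(m)$ bounded, so Theorem 2.3 applies. For (ii), only large horizons with $m^2\le\log T$ need checking. There, uniform loss and Theorem 2.4 give $e^{m^2/2}=\Omega(\sqrt T(\log T)^{-(3k-2)/2})$, and we take logarithms. In (iii), the upper bound is Theorem 2.3. The lower bound is Theorem 2.4 with $T=\lfloor n/(12\log n)\rfloor$, for which $T'\le n$. □

**The second-order term.** For the campaign, the sufficient condition in Corollary 2.5 is also necessary.

**Proposition 2.** *In Example 1.2, a schedule admits uniform loss if and only if $h(T)^2\ge T(\log T-2\log\log T-O(1))$.*

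*Proof.* Sufficiency follows from $\sigma=1$. For necessity, suppose the loss is at most $M$ for all horizons. Fix a large $T$ with $h=h(T)\le\sqrt{T\log T}$, and keep the notation of (3).

Let a second horizon $T'$ tend to infinity. Given the first $\hat T$ periods, each of the events $N_2(T')\ge T'/2$ and $N_2(T')\le T'/2$ has probability tending to $1/2$. On the first the optimum accepts no 1, and on the second it rejects no 2. By Proposition 1(iii), each of the two corrective actions satisfies $\mathbb E[x_a(\hat T)]\le2\kappa M$. Hence $\mathbb E[U]\le4\kappa M$.

For $e=(-\frac12,\frac12)$ we have $W_e=N_2-N_1\le G(N)\le T$. Lemma 2.1 gives $\mathbb P[C_1\bar D>T^{1/3}]=O(1/T)$. So (3) implies
$$\mathbb E(W_e-h-T^{1/3})^+\le C_1(4\kappa+1)M+O(1).$$
By Lemma 3.3, $\sqrt T\psi(m)$ is bounded. As $m^2\le\log T$, this gives $e^{m^2/2}=\Omega(\sqrt T/\log T)$, which is the stated condition. □

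**No common constant.** The dependence of $C$ on $p$ in Theorem 2.3 cannot be removed.

**Proposition 3.** *There is an objective with four types such that $\sigma<2.1$ for every $p$ in $\mathcal P=\{p:\min_\theta p_\theta\ge0.24\}$, yet under the schedule $\lfloor3\sqrt{T\log T}\rfloor$, every algorithm that is not told $p$ has $\sup_{p\in\mathcal P}\sup_T\mathcal L(T,h(T))=\infty$.*

## A OMITTED PROOFS

### A.1 Preliminaries

Hoffman's (1952) bound states that for each matrix $M$ there is a constant $\kappa_M$ such that, whenever $P(b)=\{x:Mx\le b\}$ is nonempty, every $x$ is within $\kappa_M|(Mx-b)^+|$ of $P(b)$.

Call a family of nonempty polytopes $P(b)$ *stable* if $M$ is fixed and $b$ is a Lipschitz function of the parameter. By Hoffman's bound, a stable family is Lipschitz in Hausdorff distance. If $\phi$ is a maximum of finitely many linear functions, then $\min_{P(b)}\phi$ is therefore Lipschitz. The minimizers are cut out by adding linear inequalities whose right side is this minimum. Hence *the minimizers of $\phi$ over a stable family again form a stable family.*

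*Proof of Proposition 1.* (i) Raise $X$ to the coordinatewise maximum of $X$ and $y$. Within each type, remove the added mass from coordinates that exceed $y$. This is possible because $Sy\le\nu$. The result is feasible and lies within $2|(y-X)^+|_1$ of $X$ in $\ell_1$.

(ii) The feasible sets form a stable family in $(\nu,y)$. Minimize $f$ over them, and then each coordinate in turn.

(iii) With $\nu=Sx$, apply Hoffman's bound to $\mathcal X(\nu)=\{x'\ge0:Sx'=\nu,\ c_i\cdot x'\le V(\nu)\ \forall i\}$. □

*Proof of Lemma 2.2.* Homogeneity and $G(p)=0$ are immediate, and Proposition 1(ii) shows that $G$ is Lipschitz.

By duality, the value of a linear program, where finite, is a maximum of finitely many linear functions of its right side. So the orthant is a finite union of polyhedral cones on which $V$ is linear. On each of them,
$$G(\nu)=\min\{s:\ x\ge0,\ Sx=\nu,\ c_i\cdot x\le V(\nu)\ \forall i,\ u_\theta(x)\le sp_\theta\ \forall\theta\}$$
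is a linear program whose right side is linear in $\nu$. After subdividing, the orthant is a finite union of closed polyhedral cones $\mathcal C$ on which $G$ is linear.

Choose $r_0$ so that the ball of radius $r_0$ about $p$ in $p+H$ lies in the orthant and meets only cones that contain $p$. For those cones, the closed polyhedral cones
$$\mathcal C'=H\cap\{s(\nu-p):s\ge0,\ \nu\in\mathcal C\}$$
cover $H$. The function $g(z)=\lim_{s\downarrow0}G(p+sz)/s$ is linear on each $\mathcal C'$, and $g(z)=G(p+z)$ for $\|z\|\le r_0$. Hence $\sigma$ is the maximum of $g$ on the unit sphere of $H$, attained at some $e^*$.

If $\sigma=0$, take $\mathcal E=\{e^*\}$. Otherwise, consider each $\mathcal C'$ for which the closed convex set $P=\{z\in\mathcal C':g(z)\ge1\}$ is nonempty. Let $z_0$ be its point of least norm, and let $e=z_0/\|z_0\|$. Every $z\in P$ satisfies $\langle e,z\rangle\ge\|z_0\|\ge1/\sigma$. By scaling, $g(z)\le\sigma\langle e,z\rangle$ for all $z\in\mathcal C'$ with $g(z)>0$. Let $\mathcal E$ consist of these vectors and their negatives. The maximum over $\mathcal E$ is then nonnegative, which covers the case $g(z)=0$. □

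### A.2 Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* Restrict to probability vectors $q$ with all entries at least $\beta/2$. There, $\max_\theta u_\theta(x)/q_\theta$ is Lipschitz in $(x,q)$ for $|x|\le1$, so $\gamma$ is Lipschitz by Proposition 1(ii). The sets $\{x\in\mathcal X(q):u_\theta(x)\le\gamma(q)q_\theta\ \forall\theta\}$ therefore form a stable family. Minimizing $\max_{a\in\mathcal B}(-x_a)$ and then each coordinate shows that $X(q)$ is Lipschitz.

At $q=p$, all of $\mathcal X(p)$ attains $\gamma(p)=0$. By averaging, some point of $\mathcal X(p)$ is positive on all of $\mathcal B$. The second criterion thus gives $X_a(p)>0$ for $a\in\mathcal B$. By continuity there are $c_0>0$ and a neighborhood $\mathcal N$ on which $\gamma\le1/2$ and $c_0\le X_a\le1$ for all $a\in\mathcal B$. The claims about $Y_a$ follow.

Suppose $t$ exceeds a suitable constant and $|q(t)-p|\le t^{-1/3}$. Then $q(t)\in\mathcal N$, so each regular action has $X_a(q(t))\ge c_0\ge t^{-1/4}$. Each corrective action has weight at most $\delta t^{-1/3}<t^{-1/4}$ throughout $\mathcal X(q(t))$. So $t$ is good, and Lemma 2.1 gives $\mathbb E[J]\le O(1)+\sum_t2ke^{-2t^{1/3}}=O(1)$. □

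*Proof of Lemma 3.3.* Both sides are $\Theta(1)$ for bounded $T$, so let $T$ be large. The variable $W_e=\sum_te_{\theta_t}/p_{\theta_t}$ is a sum of bounded i.i.d. terms $\xi_t$ with mean 0 and variance 1. For such sums, the mean central limit theorem (Goldstein 2010) states that
$$\int_{\mathbb R}\big|\mathbb P[W_e\le y\sqrt T]-\mathbb P[Z\le y]\big|\,dy\le\frac{\mathbb E|\xi_1|^3}{\sqrt T},$$
where $Z$ is standard normal. With $\tilde m=\tilde h/(\sigma\sqrt T)$, integrating the tails gives
$$\mathbb E(\sigma W_e-\tilde h)^+=\sigma\sqrt T\,\mathbb E(Z-\tilde m)^++O(1).$$
We have $|\tilde m-m|\le T^{-1/6}/\sigma$, so $\tilde m\ge-1$. On that range the standard Gaussian tail estimate gives $\mathbb E(Z-\tilde m)^+=\Theta(\psi(\tilde m))$. If $m\le2\sqrt{\log T}$, then $\psi(\tilde m)=\Theta(\psi(m))$. Otherwise $\sqrt T\psi(m)$ and $\sqrt T\psi(\tilde m)$ are both at most 1. □

*Proof of Lemma 3.4.* Note that $K\ge2$. Let $t_0=400K^2\log(10K)$, so that $Kr_t\le1/10$ for $t\ge t_0$. Call $t\le\hat T$ *accurate* if $t\ge t_0$ and $q(t)$ is within $r_t$ of both $p$ and $Q$. By Lemma 2.1, the expected number of other periods $t\le\hat T$ is at most $t_0+4k\sum_tt^{-2}\le t_0+7k$.

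Let $t$ be accurate. We first check that
$$T-t\ge\tfrac76KTr_t.$$
If $t\le T/2$, the right side is at most $7T/60$. If $t>T/2$, it is at most $\frac76K\sqrt{2T\log T}\le h$.

Next, $q_\theta(t)\ge0.9\beta$ and $Tr_t\ge\log(t)/r_t\ge20$. Hence
$$(T-t)q_\theta(t)\ge1.05\,\ell\delta Tr_t\ge\ell+\ell\delta Tr_t.$$
Rearranging gives $tq_\theta(t)+\ell\le T(q_\theta(t)-\ell\delta r_t)\le T(Sw)_\theta$. By (1) and Proposition 1(ii), the action played satisfies $x_a(t)\le Tw_a\le TX_a^{\rm lex}(Q)$.

Apply this to the last accurate play of each action. It follows that $|(x(\hat T)-TX^{\rm lex}(Q))^+|_1$ is at most the number of periods $t\le\hat T$ that are not accurate. Proposition 1(i) completes the proof. □

*Proof of Lemma 3.5.* By Proposition 1(i), each period increases $V(N,x(t))$ by at most $2\lambda$. Fix $t>\hat T$, and let $s=T-t$ and $\eta=1/(8K)$. Suppose that
$$s\ge2K,\qquad|q(t)-p|\le\eta,\qquad|N-N(t)-sp|\le\eta s.\tag{6}$$
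The residuals $X_a-x_a(t-1)$ of type $\theta_t$ sum to $1+sq_{\theta_t}(t)$. So the chosen action $a$ has residual at least $7s\beta/(8\ell)$. Since $|Tq(t)-N|\le2\eta s$, Proposition 1(ii) gives $X'\in\mathcal X(N,x(t-1))$ with
$$X'_a-x_a(t-1)\ge\frac{7s\beta}{8\ell}-2\delta\eta s=\frac{5s\beta}{8\ell}\ge1.$$
Thus $X'\ge x(t)$, and period $t$ causes no increase. By Lemma 2.1, the expected number of periods that violate (6) is at most
$$2K+1+4k\sum_{n\ge1}e^{-2\eta^2n}\le3K+128kK^2\le131kK^2.\qquad\square$$

### A.3 Proof of Lemma 4.1

Choose each of the first $k-1$ coordinates of an integer vector $\nu$ within $r/k$ of the corresponding coordinate of $np+z$. Choose the last so that the sum is $n$. This gives at least $(r/k)^{k-1}$ vectors $\nu=np+y$ with $y\in H$ and $|y-z|\le r$. For large $n$ they are positive. Stirling's formula and a Taylor expansion give, for a constant $c'>0$,
$$\mathbb P[N(n)=\nu]\ge c'n^{-\frac{k-1}2}\exp\Big(-\sum_\theta\nu_\theta\log\frac{\nu_\theta}{np_\theta}\Big)=c'n^{-\frac{k-1}2}\exp\Big(-\frac{\|y\|^2}{2n}+O\Big(\frac{|y|^3}{n^2}\Big)\Big).$$
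The hypotheses imply $|y|^3=O(n^2)$ and $\|y\|^2\le\|z\|^2+O(r|z|+r^2)=\|z\|^2+O(n)$. Summing over the vectors $\nu$ proves the lemma. □

### A.4 Proof of Proposition 3

The types are $0,1,2,3$. Type 0 has actions $0,1,2$, and every other type has one action. With $N=Sx$ and $T=|x|_1$, let
$$f(x)=\sum_{i=1}^2\big[x_{0i}+2(N_i-T/4-x_{0i})^+\big].$$
With $d_i=(N_i-T/4)^+$, the $i$th term equals $d_i+|x_{0i}-d_i|$. So whenever $N_0\ge d_1+d_2$, the realized loss is $\sum_{i=1}^2|x_{0i}-d_i|$.

For $p\in\mathcal P$ and small $z\in H$, it follows that
$$G(p+z)=\frac1{p_0}\sum_{i\in\{1,2\}:\ p_i=1/4}z_i^+.$$
A sum of distinct coordinates of $z$ is at most $\|z\|/2$, since an indicator has standard deviation at most $1/2$. Thus $\sigma\le1/0.48<2.1$.

Suppose an algorithm has loss at most $M$ for all $p\in\mathcal P$ and all horizons. For large $T$, let $\varepsilon=0.4\sqrt{\log(T)/T}$ and
$$p^0=(\tfrac14-\varepsilon,\ \tfrac14+\varepsilon,\ \tfrac14+\varepsilon,\ \tfrac14-\varepsilon).$$
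Under $p^0$ with horizon $T$, Lemma 2.1 and Markov's inequality show that the following hold with probability $1-o(1)$:

- $N_0\ge d_1+d_2\ge0.79\sqrt{T\log T}$;
- at most $0.76\sqrt{T\log T}$ arrivals of type 0 come after $\hat T$;
- the realized loss is at most $\sqrt T$.

For large $T$ these imply $x_{01}(\hat T)+x_{02}(\hat T)\ge2\sqrt T$.

For $i=1,2$, obtain $p^i\in\mathcal P$ from $p^0$ by setting coordinate $i$ to $1/4$ and rescaling the others proportionally. The log-likelihood ratio of the first $\hat T$ arrivals under $p^0$ against $p^i$ is
$$\Lambda_i=N_i(\hat T)\log(1+4\varepsilon)+(\hat T-N_i(\hat T))\log(1-4\varepsilon/3).$$
Under $p^0$ it has mean $(\frac83+o(1))\varepsilon^2T<0.43\log T$ and variance $O(\log T)$. By Chebyshev's inequality, both $\Lambda_i$ are at most $0.45\log T$ with probability $1-o(1)$. Hence for some $i$ the event
$$\{x_{0i}(\hat T)\ge\sqrt T,\ \Lambda_i\le0.45\log T\}$$
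has probability at least $1/3$ under $p^0$. It depends only on the first $\hat T$ arrivals and the random bits, so it has probability at least $T^{-0.45}/3$ under $p^i$.

Now use $p^i$ with a horizon $T'\to\infty$, which leaves the first $\hat T$ decisions unchanged. Given the first $\hat T$ periods, the probability that $d_i=0$ and $N_0\ge d_1+d_2$ at time $T'$ tends to $1/2$. In that case the loss is at least $x_{0i}(\hat T)$. So $M\ge T^{0.05}/6$ for every large $T$, a contradiction. □
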